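# What the Integral Estimator of a Dose-Response Curve Estimates Under Selection on Gains: Sharp Bounds and Optimal Inference Without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

When positivity fails, Zhang, Chen and Giessing recover a dose-response curve by integrating the average derivative effect of the units observed at each dose. Their identification condition excludes selection on gains. We ask what this integral estimates when units with larger gains do receive larger doses.

We model the treatment as a baseline dose plus an independent variation, both with positive continuous densities on compact intervals. The mean marginal gain is assumed to be nondecreasing in the baseline dose. The integral lies above the true curve for all such responses if and only if the design satisfies a tail monotonicity condition, which holds for log-concave variation. We also find the sharp upper bound in closed form.

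For inference, we assume that the baseline dose is observed, the errors are Gaussian, and the error variance, the range of the variation and a Lipschitz constant are known. We construct an upper confidence bound with finite-sample coverage. Consider any twice continuously differentiable response with strictly positive interaction on the support and slopes below the Lipschitz constant. There, a prescribed quantile of the excess over the sharp bound has order $n^{-1/5}$, with an explicit constant that no valid confidence bound can improve.

**Keywords:** Causal inference; continuous treatment; positivity; selection on gains; partial identification.

## 1 Introduction

The effect of a continuous treatment $T$ on an outcome $Y$ is summarized by the dose-response curve $m(t)=\mathbb E[Y(t)]$. Adjusting for covariates $\boldsymbol S$ identifies this curve under positivity, which requires every dose to be possible for every covariate value. Zhang, Chen and Giessing (2024) dispense with positivity. With $\mu(t,\boldsymbol s)=\mathbb E[Y(t)\mid\boldsymbol S=\boldsymbol s]$, their integral estimator targets

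$$
m_\theta(t)=\mathbb E(Y)+\mathbb E\left[\int_T^t\theta_C(v)\,dv\right],\qquad 
\theta_C(v)=\mathbb E\left[\partial_t\mu(v,\boldsymbol S)\mid T=v\right]. \tag{1}
$$

They show that $m_\theta=m$ under an interchangeability condition, namely $\theta_C=m'$ and $\mathbb E(Y)=\mathbb E[m(T)]$.

However, a common reason for positivity to fail is that large doses are reserved for the units that gain most from them. This also breaks interchangeability. Consider

$$
Y(t)=t(2X-1)+\epsilon,\quad T=X+E,\quad X\sim\text{Uniform}[0,1],\quad E\sim\text{Uniform}[-\delta,\delta]. \tag{2}
$$

The true curve is $m\equiv0$, whereas $m_\theta$ is a parabola on $[\delta,1-\delta]$. Does $m_\theta$ still say anything about $m$, and what is the most that the data can say? Our contributions are as follows.

1. **Interpretation:** We characterize the designs for which $m_\theta$ is an upper bound on the whole curve under selection on gains (Theorem 1).
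2. **Identification:** We derive the sharp upper bound $\bar m$, which involves no sensitivity parameter. It has the form (1), with the average unit at each dose replaced by the nearest unit at that dose (Theorem 3).
3. **Inference:** With observed baseline doses, Gaussian errors and a Lipschitz response, a convex program yields an upper confidence bound with finite-sample coverage (Theorem 4).
4. **Asymptotic Theory:** At each smooth response with strictly positive interaction, we determine the best possible excess over $\bar m$, including its constant. The proposed bound attains it without knowing the response (Theorem 5).

### 1.1 Other Related Work

Remark 2 in the 2026 revision of Zhang et al. (2024) interprets $\theta_C$ as the average causal response on the treated of Callaway et al. (2024). It does not compare $m_\theta$ with $m$ once interchangeability fails. Yu (2026) bounds the size of selection on gains in difference-in-differences designs.

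Bounds without positivity have been derived from bounded outcomes (Verdinelli and Wasserman, 2026) and from Lipschitz conditions (Khan et al., 2024; Koo et al., 2026). Our restriction is instead a sign condition, in the spirit of Manski and Pepper (2000). It is imposed on gains, and the resulting upper bound equals $m$ under additive confounding.

Integrating marginal gains along an assignment is the envelope argument of mechanism design and optimal transport (Rochet, 1987; Santambrogio, 2015). Proposition 2 is a direct application of it. Our summation by parts follows the identities for supermodular functions in Tchen (1980). Hütter et al. (2020) estimate supermodular matrices observed on a full grid.

We take from Donoho (1994) and Armstrong and Kolesár (2018) the use of linear confidence bounds, the criterion of a quantile of excess length, and the two-point lower bound. Dümbgen (2003) and Cai et al. (2013) study local optimality for monotone and convex curves. To our knowledge, the characterization in Theorem 1, the bound $\bar m$ and its efficiency theory are new.

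### 1.2 Notation

We write $\Phi$ for the standard normal distribution function and $z_u=\Phi^{-1}(u)$. The letter $C$ denotes a constant that does not depend on $n$. A function of $(t,x)$ is additive if it is the sum of a function of $t$ and a function of $x$.

## 2 Basic Setup and Identification

**Assumption A1** (Design).

(a) $Y(t)=\mu(t,\boldsymbol S)+\epsilon$, $Y=Y(T)$ and $T=f(\boldsymbol S)+E$, where $E$ is independent of $\boldsymbol S$ and $\mathbb E(\epsilon\mid\boldsymbol S,E)=0$.

(b) The baseline dose $X=f(\boldsymbol S)$ and the variation $E$ have densities $p_X$ and $p_E$. These are continuous and positive on $[0,1]$ and $[-\delta,\delta]$ respectively, and zero elsewhere. Here $0<\delta<1/2$.

(c) The functions $\mu$ and $\partial_t\mu$ are bounded. With $\mathcal T=[-\delta,1+\delta]$, the functions $\nu(t,x)=\mathbb E[\mu(t,\boldsymbol S)\mid X=x]$ and $\tau=\partial_t\nu$ are continuous on $\mathcal T\times[0,1]$.

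The dimension of $\boldsymbol S$ is arbitrary. The pair $(T,X)$ is supported on the band

$$\mathcal E=\{(v,x):0\le x\le1,\ |v-x|\le\delta\},$$

so positivity fails at every dose. Since $T$ is independent of $\boldsymbol S$ given $X$,

$$
\mathbb E(Y\mid T,X)=\nu(T,X),\qquad m(t)=\mathbb E[\nu(t,X)],\qquad\theta_C(v)=\mathbb E[\tau(v,X)\mid T=v].
$$

The data identify $\nu$ and $\tau$ on $\mathcal E$. We write $F$ for the distribution function of $X$.

**Assumption A2** (Selection on gains). For every $t\in\mathcal T$, the map $x\mapsto\tau(t,x)$ is nondecreasing.

The additive confounding model satisfies A2, and so does (2). If gains decrease in $x$, our results apply to $-Y$ and give lower bounds. We write $\tau(v,dy)$ for the Stieltjes measure of $\tau(v,\cdot)$.

### 2.1 The Integral Estimand as an Upper Bound

Define

$$
\kappa_t(v,y)=\begin{cases}
\mathrm P(T\le v)\,\{\mathrm P(X>y\mid T=v)-\mathrm P(X>y\mid T\le v)\},&v<t,\\[2pt]
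\mathrm P(T>v)\,\{\mathrm P(X>y\mid T>v)-\mathrm P(X>y\mid T=v)\},&v\ge t.
\end{cases}
$$

**Theorem 1** (Bias of the integral estimand). *Suppose that A1 and A2 hold.*

*(a) For all $t\in\mathcal T$,*

$$
m_\theta(t)-m(t)=\int_{\mathcal T}\int_0^1\kappa_t(v,y)\,\tau(v,dy)\,dv. \tag{3}
$$

*(b) For a given design, $m\le m_\theta$ on $\mathcal T$ for every response satisfying A1(c) and A2 if and only if, for all interior $v$ and $y$,*

$$
\mathrm P(X>y\mid T\le v)\le\mathrm P(X>y\mid T=v)\le\mathrm P(X>y\mid T>v). \tag{4}
$$

*(c) If $p_E$ is log-concave, then (4) holds and $\kappa_t>0$ in the interior of $\mathcal E$. In this case the following are equivalent: $\mathbb E(Y)=\mathbb E[m(T)]$; $m_\theta=m$ on $\mathcal T$; $\nu$ is additive.*

The proof is in Section A.1. Condition (4) is the differential form of the left-tail decreasing and right-tail increasing properties of Esary and Proschan (1972). It involves only the observable law of $(T,X)$.

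Since $\mathbb E[m_\theta(T)]=\mathbb E(Y)$, the average bias is $\mathbb E(Y)-\mathbb E[m(T)]$. This is the amount by which the observed assignment outperforms a random reshuffling of the same doses.

The bias has the same sign when A2 is replaced by optimality of the assignment. This version needs no ordering of the units.

**Proposition 2** (Optimal assignment). *Suppose that A1 holds, $\boldsymbol S$ has compact support, and $\mu,\partial_t\mu$ are continuous. Suppose that the law of $(T,\boldsymbol S)$ maximizes $\mathbb E[\mu(T,\boldsymbol S)]$ among all laws with the same marginals. Then there is a function $\eta$ with $\mathbb E[\eta(\boldsymbol S)]=0$ such that*

$$\mu(t,\boldsymbol s)\le m_\theta(t)+\eta(\boldsymbol s),$$

*with equality on the support of $(T,\boldsymbol S)$. In particular, $m\le m_\theta$.*

The proof is in Section A.2. Here $m_\theta$ is a Kantorovich potential, and the observed regression is exactly additive even when $m_\theta\ne m$. A good additive fit is therefore no guarantee of interchangeability.

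### 2.2 The Sharp Bound

Let $\pi_v(x)=\min\{\max\{x,v-\delta\},v+\delta\}$. Among the baseline doses compatible with $T=v$, this is the one nearest to $x$. Define

$$
\bar\nu(t,x)=\nu(x,x)+\int_x^t\tau(v,\pi_v(x))\,dv,\qquad\bar m(t)=\mathbb E[\bar\nu(t,X)]. \tag{5}
$$

Both depend only on the restriction of $\nu$ to $\mathcal E$.

For a fixed $t$, let $I=\{y\in(0,1):|t-y|>\delta\}$ be the set of baseline doses from which $t$ cannot be reached. For $y\in I$, put

$$
\varsigma(y)=\operatorname{sign}(t-y),\qquad e(y)=\big(y+\varsigma(y)\delta,\ y\big),\qquad
g(y)=\begin{cases}F(y),&y<t,\\1-F(y),&y>t.\end{cases}
$$

The point $e(y)$ lies on the edge of $\mathcal E$ that faces $t$. Let $t_x$ be the point of $[x-\delta,x+\delta]$ nearest to $t$.

**Theorem 3** (Sharp upper bound). *Suppose that A1 and A2 hold.*

*(a) For each $t\in\mathcal T$, the identified set of $m(t)$ is $(-\infty,\bar m(t)]$. A single response attains $\bar m$ at all doses simultaneously. Moreover,*

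$$
\bar m(t)=\mathbb E(Y)+\mathbb E\left[\int_T^t\tau(v,\pi_v(X))\,dv\right]
=\mathbb E[\nu(t_X,X)]+\int_I\varsigma(y)\,g(y)\,\tau(e(y))\,dy. \tag{6}
$$

*(b) The difference $m_\theta(t)-\bar m(t)$ is the integral in (3) restricted to $\mathcal E$. If $p_E$ is log-concave, then $m\le\bar m\le m_\theta$, and $m_\theta(t)=\bar m(t)$ if and only if $\nu$ is additive on $\mathcal E$.*

The proof is in Section A.3. In example (2), $\bar m(t)=\{(t-\delta)_+^3+(1-t-\delta)_+^3\}/3$.

**Remark 1.** Suppose that the interaction $\gamma=\partial_t\partial_x\nu$ exists and lies in $[0,M]$. Then $|m_\theta-\bar m|\le2\delta M$, because $|\kappa_t|\le1$ and $\mathcal E$ has area $2\delta$. Thus the integral estimand is nearly sharp on a thin band. The values of $\kappa_t$ in (10) below also give the lower bound

$$m(t)\ge\bar m(t)-M\int_Ig(y)\,(|t-y|-\delta)\,dy.$$

## 3 Methodology

Formula (6) involves derivatives on the edge of the support. Taking these derivatives a distance $h$ inside the band can only raise the bound. It therefore preserves validity while reducing variance. Our procedure optimizes this trade-off.

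Let $\mathcal N_L$ be the class of functions on $\mathcal T\times[0,1]$ that are $L$-Lipschitz in each argument and satisfy

$$
\nu(t',x')-\nu(t',x)-\nu(t,x')+\nu(t,x)\ge0\qquad\text{for all }t<t',\ x<x'.
$$

This is A2 without differentiability.

**Assumption A3** (Sampling). We observe i.i.d. triples $(Y_i,T_i,X_i)$, $i=1,\dots,n$, whose design satisfies A1(b) with $T_i=X_i+E_i$ and $E_i$ independent of $X_i$. The outcomes are $Y_i=\nu(T_i,X_i)+\epsilon_i$, where $\nu\in\mathcal N_L$ and the errors are $\mathcal N(0,\sigma^2)$ and independent of the design. The constants $\delta,\sigma,L$ are known. The densities $p_X,p_E$ need not be known.

Fix a dose $t\in(0,1)$ and levels $0<\alpha<\beta<1$. The bound will have coverage $1-\alpha$, and $\beta$ selects the quantile of its excess to be minimized. For $n>1/\alpha$, put $z^{(n)}=z_{1-\alpha+1/n}$.

**Step 1: Binning.** Let $N=\lceil n^{9/20}\rceil$, $b=1/N$ and $r=n^{-3/10}$. Reserve $n_0=\lceil n/\log n\rceil$ observations as a pilot sample. Let $n_{jk}$ and $\bar Y_{jk}$ be the number and the mean outcome of the remaining observations in the cell

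$$C_{jk}=[jb,(j+1)b)\times[kb,(k+1)b).$$

Let $\widehat p_k$ be the fraction of all $X_i$ in $[kb,(k+1)b)$. Let $(q_j)$ be the uniform distribution on $\{0\le j<N:|jb-t|\le r\}$. Write $\widehat F_k=\sum_{k'\le k}\widehat p_{k'}$ and $Q_j=\sum_{j'\le j}q_{j'}$, and define on $\mathbb Z^2$

$$
G_{jk}=\begin{cases}(1-Q_j)\widehat F_k,&j>k,\\ Q_j(1-\widehat F_k),&j\le k.\end{cases}
$$

This array vanishes outside $\{0,\dots,N-2\}^2$.

**Step 2: Pilot estimate of the interaction.** Tile the plane by squares of side $n^{-1/7}$. On each tile contained in $\mathcal E$, fit a bivariate quadratic to the pilot sample by least squares. Let $\widehat\gamma(v,x)$ be the positive part of the mixed derivative of the fit on the nearest such tile. Set $\widehat\gamma=1$ if this is undefined.

**Step 3: Weights.** Let

$$\mathcal F=\{(j,k):0\le j,k\le N-2,\ |j-k|b\le\delta-2b\}.$$

For an array $K$, define

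$$
(\Delta K)_{jk}=K_{jk}-K_{j-1,k}-K_{j,k-1}+K_{j-1,k-1},\qquad w_{jk}=q_j\widehat p_k+(\Delta K)_{jk}.
$$

Call $K$ *admissible* if $K\ge0$, $K=G$ off $\mathcal F$, and $w_{jk}=0$ whenever $n_{jk}=0$. Put $s(K)=(\sum w_{jk}^2/n_{jk})^{1/2}$, where the sum is over nonempty cells. Choose an admissible $\widehat K$ that minimizes

$$
\widehat\Psi(K)=b^2\sum_{\mathcal F}K_{jk}\,\widehat\gamma(jb,kb)+(z^{(n)}+z_\beta)\,\sigma s(K)+4Lb\|w\|_1. \tag{7}
$$

This is a second-order cone program. If it is feasible, it has a minimizer, because $K\mapsto w$ is injective and affine. Ties are broken by least Euclidean norm.

**Step 4: Confidence bound.** With the weights of $\widehat K$, report

$$
\widehat U=\sum_{j,k}w_{jk}\bar Y_{jk}+z^{(n)}\sigma s(\widehat K)+2Lb\|w\|_1+L\left(r+b+\sqrt{\tfrac{\log n}{2n}}\right). \tag{8}
$$

Set $\widehat U=\infty$ if no array is admissible.

**Theorem 4** (Finite-sample coverage). *Under A3, $\mathrm P_\nu\{m(t)\le\widehat U\}\ge1-\alpha$ for all $n>1/\alpha$ and all $\nu\in\mathcal N_L$.*

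The proof is in Section A.4. Coverage does not depend on the quality of $\widehat\gamma$.

## 4 Asymptotic Theory

Call a sequence of statistics $U_n$ *valid* if

$$\liminf_{n\to\infty}\ \inf_{\nu\in\mathcal N_L}\mathrm P_\nu\{m(t)\le U_n\}\ge1-\alpha.$$

We ask how close a valid bound can come to $\bar m(t)$ at one fixed response.

**Assumption A4** (Smooth response with strict selection). The true $\nu\in\mathcal N_L$ is twice continuously differentiable. On $\mathcal E$, it satisfies $\gamma=\partial_t\partial_x\nu>0$ and $\max\{|\partial_t\nu|,|\partial_x\nu|\}<L$.

For $y\in I$, let $\gamma_\partial(y)=\gamma(e(y))$ and $p_\partial(y)=p_X(y)\,p_E(\varsigma(y)\delta)$. These are the interaction and the design density on the edge. With $\zeta=z_{1-\alpha}+z_\beta>0$, define

$$
J=\int_I g^{5/4}\,\gamma_\partial^{3/4}\,p_\partial^{-1/4}\,dy,\qquad
C_*=\frac23\left(270\,\zeta^2\sigma^2J^4\right)^{1/5}. \tag{9}
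$$

**Theorem 5** (Optimal excess, with its constant). *Suppose that A3 and A4 hold.*

*(a) For every valid sequence $U_n$, even one that uses $p_X$ and $p_E$, and for every $c<C_*$,*

$$\limsup_{n\to\infty}\mathrm P_\nu\{U_n\le\bar m(t)+cn^{-1/5}\}<\beta.$$

*(b) The bound (8) satisfies, for every $c>C_*$,*

$$\liminf_{n\to\infty}\mathrm P_\nu\{\widehat U\le\bar m(t)+cn^{-1/5}\}\ge\beta.$$

The proof is in Sections A.5 and A.6.

Part (a) holds at each individual response, including the polynomial in (2). Thus no valid procedure converges faster at smoother responses, and none improves on $C_*$ at any response satisfying A4. The constant does not involve $L$. It depends on the response only through the interaction along the edge of the support. In example (2),

$$J=\tfrac89\,\delta^{1/4}\left\{(t-\delta)_+^{9/4}+(1-t-\delta)_+^{9/4}\right\}.$$

## 5 Discussion

Under selection on gains and condition (4), the integral estimand is a ceiling on the dose-response curve. Formula (6) gives the lowest ceiling that the data support. For instance, $\bar m(t)<\mathbb E(Y)$ certifies that giving everyone dose $t$ lowers the mean outcome, although some units never receive that dose.

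The results have three main limitations.

1. Assumption A2 alone gives no lower bound on $m(t)$. Two-sided statements need a further restriction, such as the one in Remark 1.
2. The inference theory takes the baseline dose as observed. It does not account for estimating $f$.
3. Theorem 5 is for fixed $\delta$. Its proof uses a boundary layer that must fit inside the band, so the approximation may need very large samples when the band is thin. Theorem 4 is not affected.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

(a) We have $\mathbb E(Y)=\mathbb E[\nu(T,X)]$ and $\nu(t,X)=\nu(T,X)+\int_T^t\tau(v,X)\,dv$. Hence

$$
m_\theta(t)-m(t)=\int_{\mathcal T}\mathbb E\Big[\big(\mathbb 1_{\{v<t\}}-\mathbb 1_{\{v<T\}}\big)\big(\theta_C(v)-\tau(v,X)\big)\Big]dv .
$$

Insert $\tau(v,x)=\tau(v,0)+\int_0^1\mathbb 1_{\{x>y\}}\,\tau(v,dy)$ into both terms. By Fubini's theorem, the coefficient of $\tau(v,dy)\,dv$ is

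$$
\mathbb E\Big[\big(\mathbb 1_{\{v<t\}}-\mathbb 1_{\{v<T\}}\big)\big(\mathrm P(X>y\mid T=v)-\mathbb 1_{\{X>y\}}\big)\Big]=\kappa_t(v,y).
$$

(b) Condition (4) says that $\kappa_t\ge0$ for all $t$, so it is sufficient.

If (4) fails at an interior point $(v_0,y_0)$, then $\kappa_t(v_0,y_0)<0$ for some $t\ne v_0$. By A1(b), $\kappa_t$ is continuous near that point. Take $\nu(v,x)=a_1(v)a_2(x)$, where $a_1'$ and $a_2'$ are smooth nonnegative bumps supported close to $v_0$ and $y_0$. Then A2 holds and (3) is negative.

(c) If $p_E$ is log-concave, the joint density $p_X(x)p_E(v-x)$ is totally positive of order two. Hence $v\mapsto\mathrm P(X>y\mid T=v)$ is nondecreasing (Lehmann, 1966), which gives (4).

For $0<y<1$, this function equals $0$ on $(-\delta,y-\delta)$ and $1$ on $(y+\delta,1+\delta)$. Both intervals have positive probability, and the function lies in $(0,1)$ between them. So both inequalities in (4) are strict in the interior of $\mathcal E$. Off the band, direct substitution gives

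$$
\kappa_t(v,y)=F(y)\mathbb 1_{\{v<t\}}\ \text{ if }v>y+\delta,\qquad
\kappa_t(v,y)=\{1-F(y)\}\mathbb 1_{\{v\ge t\}}\ \text{ if }v<y-\delta. \tag{10}
$$

If $\nu$ is additive, then $m_\theta=m$ by (3). This in turn gives $\mathbb E[m(T)]=\mathbb E[m_\theta(T)]=\mathbb E(Y)$.

Conversely, suppose that $\mathbb E[m(T)]=\mathbb E(Y)$. The continuous nonnegative function $m_\theta-m$ then has mean zero, so it vanishes on $\mathcal T$. Add the identities (3) for $t=-\delta$ and $t=1+\delta$. The sum of the two kernels is positive almost everywhere on each line $\{v\}\times(0,1)$ with respect to any atomless measure. Hence $\tau(v,\cdot)$ is constant for almost every $v$, and by continuity for every $v$. Thus $\nu$ is additive. ∎

### A.2 Proof of Proposition 2

We use Kantorovich duality for a continuous payoff on compact spaces (Santambrogio, 2015, Chapter 1). It gives continuous functions $\varphi,\psi$ such that

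$$\varphi(t)=\max_{\boldsymbol s}\{\mu(t,\boldsymbol s)-\psi(\boldsymbol s)\},$$

and $\varphi+\psi=\mu$ on the support of any optimal coupling.

The function $\varphi$ is Lipschitz, so it is almost surely differentiable at $T$. The map $v\mapsto\varphi(v)-\mu(v,\boldsymbol S)$ is minimized at $v=T$. Hence $\varphi'(T)=\partial_t\mu(T,\boldsymbol S)$ almost surely, and $\theta_C=\varphi'$ almost everywhere on $\mathcal T$.

Since $\mathbb E(Y)=\mathbb E[\varphi(T)]+\mathbb E[\psi(\boldsymbol S)]$, formula (1) gives $m_\theta=\varphi+\mathbb E[\psi(\boldsymbol S)]$. Take $\eta=\psi-\mathbb E[\psi(\boldsymbol S)]$. ∎

### A.3 Proof of Theorem 3

(a) If $(t,x)\in\mathcal E$, then $\pi_v(x)=x$ for all $v$ between $x$ and $t$. So $\bar\nu=\nu$ on $\mathcal E$.

We have $\pi_v(x)\ge x$ for $v\ge x$, and $\pi_v(x)\le x$ for $v\le x$. By A2, $\bar\nu\ge\nu$ everywhere, and hence $m\le\bar m$.

The derivative $\partial_t\bar\nu(t,x)=\tau(t,\pi_t(x))$ is continuous and nondecreasing in $x$. Therefore the response

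$$\mu(t,\boldsymbol s)+(\bar\nu-\nu)(t,f(\boldsymbol s))$$

satisfies A1 and A2. It produces the same law of $(Y,T,\boldsymbol S)$, and its dose-response curve is $\bar m$.

To reach lower values when $t>\delta$, fix $x_1\in(0,t-\delta)$. Choose two smooth functions:

- $a_1$ is nondecreasing, vanishes on $v\le x_1+\delta$, and has $a_1(t)>0$.
- $a_2$ is nonincreasing, vanishes on $x\ge x_1$, and has $a_2(0)>0$.

For every $\lambda\ge0$, the function $\bar\nu-\lambda a_1a_2$ satisfies A2 and equals $\nu$ on $\mathcal E$. Its curve at $t$ runs over $(-\infty,\bar m(t)]$ as $\lambda$ varies. If $t\le\delta$, then $t<1-\delta$, and the reflected construction applies.

The first expression in (6) follows from $\bar\nu(T,X)=\nu(T,X)$. For the second, note that

$$
\bar\nu(t,x)=\begin{cases}
\nu(x+\delta,x)+\int_x^{t-\delta}\tau(y+\delta,y)\,dy,&x<t-\delta,\\[2pt]
\nu(x-\delta,x)-\int_{t+\delta}^x\tau(y-\delta,y)\,dy,&x>t+\delta,
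\end{cases} \tag{11}
$$

and integrate against $F$.

(b) Apply (3) to $\bar\nu$. It has the same $m_\theta$ as $\nu$, and its Stieltjes measure is the restriction of $\tau(v,dy)$ to $\mathcal E$. Under log-concavity, $\kappa_t>0$ inside $\mathcal E$. So the integral vanishes exactly when $\tau(v,x)$ does not depend on $x$ within $\mathcal E$, which is additivity on $\mathcal E$. ∎

We record a consequence of (11) for later use. Let $\nu$ be given only on $\mathcal E$, and suppose that it is $C^2$ there, with $\gamma\ge0$ and first derivatives bounded by $L$. Differentiating gives $\partial_x\bar\nu(t,x)=\partial_x\nu(t_x,x)$. Therefore

$$
\bar\nu\in\mathcal N_L\qquad\text{and}\qquad\partial_t\partial_x\bar\nu=\gamma\,\mathbb 1_{\mathcal E}\ \text{ almost everywhere}. \tag{12}
$$

### A.4 Proof of Theorem 4

Write $\nu_{jk}=\nu(jb,kb)$ and

$$\Gamma_{jk}=\nu_{j+1,k+1}-\nu_{j+1,k}-\nu_{j,k+1}+\nu_{jk}\ge0.$$

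Summation by parts gives, for every admissible $K$,

$$
\sum w_{jk}\nu_{jk}=\sum q_j\widehat p_k\nu_{jk}+\sum K_{jk}\Gamma_{jk}. \tag{13}
$$

The last sum is nonnegative. The first sum on the right is at least $n^{-1}\sum_i\nu(t,X_i)-L(r+b)$.

Condition on the design and on the pilot outcomes. This fixes $\widehat K$. Within a cell, $\nu$ differs from $\nu_{jk}$ by at most $2Lb$. Hence

$$
\sum w_{jk}\bar Y_{jk}=\sum w_{jk}\nu_{jk}+\Theta+\sigma s(\widehat K)Z,\qquad|\Theta|\le2Lb\|w\|_1, \tag{14}
$$

where $Z$ is conditionally standard normal.

The event $Z\ge-z^{(n)}$ has probability $1-\alpha+1/n$. On it,

$$\widehat U\ge n^{-1}\sum_i\nu(t,X_i)+L\sqrt{\log n/(2n)}.$$

The range of $\nu(t,\cdot)$ has length at most $L$. By Hoeffding's inequality, the right side is at least $m(t)$ with probability at least $1-1/n$. A union bound completes the proof. ∎

### A.5 Proof of Theorem 5(a)

Define

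$$
\lambda=\left(\frac{270\,\zeta^2\sigma^2}{J}\right)^{1/5},\qquad H_*=\lambda\left(\frac{g}{p_\partial\gamma_\partial}\right)^{1/4}.
$$

Then $C_*=\frac23\lambda J$, and

$$
\int_Ig\gamma_\partial H_*=\lambda J,\qquad\int_Ip_\partial\gamma_\partial^2H_*^5=\lambda^5J,\qquad\int_I\frac{g^2}{p_\partial H_*^3}=\lambda^{-3}J. \tag{15}
$$

**Step 1: The profile.** Let $V_0(z)=(1-z)(1-3z)/6$ for $z\le1$, and $V_0(z)=0$ for $z>1$. Its kink at $1$ is concave, so $V_0''\le1$ as a distribution. Also,

$$V_0'(0)=-\tfrac23,\qquad\int_0^\infty V_0^2=\tfrac1{270}.$$

Convolving $V_0$ with a narrow symmetric mollifier gives a smooth $V$ that vanishes on $[2,\infty)$. It satisfies $V''\le1$ and $V'(0)=-2/3$, and $\int_0^\infty V^2$ is as close to $1/270$ as we wish.

We may assume that $c>0$. We can choose such a $V$, a smooth $H>0$, and a smooth $A\ge0$ with compact support in $I$, so that

$$
\frac A{H^2}<\gamma_\partial,\qquad D^2:=\frac1{\sigma^2}\int_Ip_\partial A^2H\int_0^\infty V^2<\zeta^2,\qquad\frac23\int_I\frac{gA}H>c. \tag{16}
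$$

Indeed, by (15), the choice $(V,H,A)=(V_0,H_*,\gamma_\partial H_*^2)$ gives equality in the first two conditions and the value $C_*$ in the third. Multiply $A$ by a factor slightly below one, cut it off near the ends of $I$, and smooth.

**Step 2: The alternative.** On $\mathcal E$, define

$$
u_n(v,x)=n^{-2/5}A(x)\,V\!\left(\frac{\delta-\varsigma(x)(v-x)}{n^{-1/5}H(x)}\right).
$$

This function is supported within $O(n^{-1/5})$ of the edge. Its first derivatives are $O(n^{-1/5})$, and

$$\partial_v\partial_xu_n=-(A/H^2)V''+O(n^{-1/5}).$$

By (16) and A4, for large $n$ the function $\nu+u_n$ has positive interaction and first derivatives below $L$ on $\mathcal E$. Let $\nu_n$ be its extension (5). By (12), $\nu_n\in\mathcal N_L$.

Since $\varsigma(y)\,\partial_vu_n(e(y))=\frac23n^{-1/5}A(y)/H(y)$, formula (6) shows that the curve $m_n$ of $\nu_n$ satisfies

$$
m_n(t)=\bar m(t)+\frac23\,n^{-1/5}\int_I\frac{gA}H+O(n^{-2/5})>\bar m(t)+cn^{-1/5}
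$$

for large $n$.

**Step 3: Testing.** Given the design, the log-likelihood ratio between $\nu_n$ and $\nu$ is Gaussian with variance $D_n^2=\sigma^{-2}\sum_iu_n(T_i,X_i)^2$. A change of variables gives $\mathbb E(D_n^2)\to D^2$. Moreover,

$$\operatorname{Var}(D_n^2)\le\sigma^{-2}\|u_n\|_\infty^2\,\mathbb E(D_n^2)\to0.$$

The log-likelihood ratio therefore converges in law to $\mathcal N(-D^2/2,D^2)$ under $\nu$, and to $\mathcal N(D^2/2,D^2)$ under $\nu_n$.

By validity, the event $\{U_n<m_n(t)\}$ has probability at most $\alpha+o(1)$ under $\nu_n$. By the Neyman–Pearson lemma, its probability under $\nu$ is at most $\Phi(D-z_{1-\alpha})+o(1)$. Since $D<\zeta$, we have $\Phi(D-z_{1-\alpha})<\beta$. This event contains $\{U_n\le\bar m(t)+cn^{-1/5}\}$ for large $n$. ∎

### A.6 Proof of Theorem 5(b)

Write $p(v,x)=p_X(x)p_E(v-x)$ and $h_0=n^{-1/5}$. We have $nb^2\asymp n^{1/10}$. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold with probability tending to one:

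- $n_{jk}=(1+o(1))\,nb^2p(jb,kb)$, uniformly over the cells contained in $\mathcal E$.
- $\max_k\widehat p_k\le Cb$.
- $\max_k|\widehat F_k-F(kb)|=o(1)$.

We work on this event.

**Step 1: The pilot is uniformly consistent.** Let $a=n^{-1/7}$. Rescale each tile contained in $\mathcal E$ to the unit square. The conditional design density on it is bounded above and below. By Hoeffding's inequality and a union bound, all these tiles hold of order $n_0a^2$ pilot points, and the normalized Gram matrices of the six monomials are uniformly nonsingular, with probability tending to one.

The second-order Taylor remainder is uniformly $o(a^2)$, so it changes the fitted mixed derivative by $o(1)$. The noise changes it by $O_P\big(\sqrt{\log n/(n_0a^6)}\big)=o_P(1)$, uniformly over tiles. Every point of $\mathcal E$ lies within $O(a)$ of such a tile. Hence $\sup_{\mathcal E}|\widehat\gamma-\gamma|=o_P(1)$.

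Let $\Psi$ be the criterion (7) with $b^2\widehat\gamma(jb,kb)$ replaced by $\Gamma_{jk}=\iint_{C_{jk}}\gamma$. All terms of (7) are nonnegative, and $\gamma$ is bounded away from zero on $\mathcal E$. So, uniformly over admissible $K$,

$$
\Psi(\widehat K)\le(1+o_P(1))\,\Psi(K). \tag{17}
$$

**Step 2: The criterion controls the excess.** Away from the diagonal, $(\Delta G)_{jk}=-q_j\widehat p_k$. Thus every $K$ that equals $G$ off $\mathcal F$ has $w_{jk}=0$ whenever $|j-k|b>\delta-b$. In particular, $w$ is supported on cells contained in $\mathcal E$, and we may apply (13) with $\bar\nu$ in place of $\nu$.

By (12), the first sum on the right of (13) is $\bar m(t)+O(r)+O_P(n^{-1/2})$. In the second sum, only cells meeting $\mathcal E$ contribute. Among the cells where $K$ can be nonzero, $O(N)$ meet $\mathcal E$ without belonging to $\mathcal F$. On these $K=G\le1$, so together they contribute $O(b)$.

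Combining this with (8) and (14), on the event $\{Z\le z_\beta\}$ we have

$$
\widehat U\le\bar m(t)+\Psi(\widehat K)+o_P(n^{-1/5}). \tag{18}
$$

This event has probability $\beta$. It remains to exhibit one good admissible array.

**Step 3: A candidate array.** Define

$$
\chi_0(z)=\begin{cases}1,&z\le0,\\(1-z)^3(1+3z),&0\le z\le1,\\0,&z\ge1.\end{cases}
$$

This function has a Lipschitz derivative. On $(0,1)$ we have $\chi_0''(z)=-12(1-z)(1-3z)$, and

$$\int_0^1\chi_0=\frac25,\qquad\int_0^1(\chi_0'')^2=\frac{96}5.$$

Fix a smooth positive function $H$ on $\mathbb R$, and put

$$
\chi(v,y)=\chi_0\!\left(\frac{\delta-2b-|v-y|}{h_0H(y)}\right),\qquad\chi_{jk}=\chi(jb,kb),\qquad K_{jk}=\chi_{jk}G_{jk}.
$$

Then $K\ge0$ and $K=G$ off $\mathcal F$. All cells contained in $\mathcal E$ are nonempty, so $K$ is admissible.

Within $\mathcal E$, the function $\chi$ is supported in two layers of width $O(h_0)$ along the edges. On the layer with $v>y$, the array $G$ converges to $F(y)\mathbb 1_{\{y<t-\delta\}}$. On the other layer, it converges to $\{1-F(y)\}\mathbb 1_{\{y>t+\delta\}}$. The convergence is uniform except for $y$ within $O(h_0)$ of $t\pm\delta$, and $0\le G\le1$ throughout. Since $b=o(h_0)$, a Riemann sum gives

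$$
\sum_{\mathcal F}K_{jk}\Gamma_{jk}=h_0\left(\frac25\int_Ig\gamma_\partial H+o(1)\right). \tag{19}
$$

**Step 4: The weights of the candidate.** Write $w_{jk}=G_{jk}(\Delta\chi)_{jk}+R_{jk}$. Near the diagonal $\chi=0$, so $R_{jk}=q_j\widehat p_k$ there. Elsewhere on the side $j>k$, expanding the four terms of $\Delta K$ gives

$$
R_{jk}=q_j\widehat p_k(1-\chi_{j-1,k-1})-q_j\widehat F_k(\chi_{j-1,k}-\chi_{j-1,k-1})+(1-Q_j)\,\widehat p_k(\chi_{j,k-1}-\chi_{j-1,k-1}).
$$

The side $j<k$ is symmetric.

Let $W$ be the set of indices in $\{0,\dots,N-1\}^2$ with $q_j>0$, and let $\Lambda$ be the set of those within $Ch_0$ of an edge. We have $q_j\le Cb/r$, and first differences of $\chi$ are at most $Cb/h_0$. Therefore

$$
|R_{jk}|\le Cb^2\left\{r^{-1}\mathbb 1_W+h_0^{-1}\mathbb 1_\Lambda+(rh_0)^{-1}\mathbb 1_{W\cap\Lambda}\right\}.
$$

The three sets contain $O(r/b^2)$, $O(h_0/b^2)$ and $O(rh_0/b^2)$ indices respectively. Hence

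$$
\sum|R_{jk}|=O(1),\qquad\sum\frac{R_{jk}^2}{n_{jk}}=O\!\left(\frac1{nrh_0}\right)=O(n^{-1/2})=o(n^{-2/5}).
$$

Next, $(\Delta\chi)_{jk}$ is the integral of $\partial_v\partial_y\chi$ over $C_{j-1,k-1}$. On the layers,

$$\partial_v\partial_y\chi=-\frac{\chi_0''}{h_0^2H^2}+O(h_0^{-1}).$$

Apply the Cauchy–Schwarz inequality on each cell and integrate across the layers. This gives

$$
\sum\frac{G_{jk}^2(\Delta\chi)_{jk}^2}{n_{jk}}\le\frac1{nh_0^3}\left(\frac{96}5\int_I\frac{g^2}{p_\partial H^3}+o(1)\right). \tag{20}
$$

It also gives $\|w\|_1=O(h_0^{-1})$, so that $b\|w\|_1=O(n^{-1/4})=o(n^{-1/5})$.

**Step 5: Conclusion.** By (19), (20) and the triangle inequality for $s(K)$,

$$
n^{1/5}\Psi(K)\le\frac25\int_Ig\gamma_\partial H+\zeta\sigma\left(\frac{96}5\int_I\frac{g^2}{p_\partial H^3}\right)^{1/2}+o(1).
$$

At $H=H_*$, use (15) and $\zeta^2\sigma^2=\lambda^5J/270$. The two main terms then sum to

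$$\tfrac25\lambda J+\tfrac4{15}\lambda J=\tfrac23\lambda J=C_*.$$

Now take $H$ smooth, positive and uniformly close on $I$ to $H_*$ plus a small positive constant. By dominated convergence, the two main terms sum to less than $c$. Inequalities (17) and (18) complete the proof. ∎
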